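\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{Complexity of Equilibrium in Diffusion Games on Unweighted Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of deciding whether the competitive diffusion game, with one seed per player and the number of players given in the input, has a pure-strategy Nash equilibrium. Etesami and Ba\c{s}ar proved that this problem is NP-hard on general networks. We show that it is NP-complete on unweighted trees of maximum degree three, and also on unweighted trees of pathwidth two. Unless P$=$NP, neither number can be lowered, because we give a polynomial-time algorithm for caterpillars. Furthermore, on both classes the problem is W[2]-hard when parameterized by the number $K$ of players. Finally, under the Exponential Time Hypothesis it cannot be solved in time $f(K)N^{o(K)}$ on the $N$-node trees of either class, so the exponent of exhaustive search is then optimal up to a constant factor.
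\end{abstract}

\begin{IEEEkeywords}
Competitive diffusion game, pure-strategy Nash equilibrium, trees, NP-completeness, parameterized complexity.
\end{IEEEkeywords}

\section{Introduction}

Products and opinions spread through a social network from a few early adopters, and the choice of these adopters is a central problem in the study of such networks \cite{kempe}. When several parties make this choice at once, each one's best choice depends on the others. One would then like to know whether there is a placement from which nobody wishes to move, and for which networks this can be decided efficiently.

A basic model of this situation is the competitive diffusion game of Alon, Feldman, Procaccia and Tennenholtz \cite{alon}. It may have no pure-strategy Nash equilibrium, even with two players on a graph of diameter two \cite{takehara}. Trees appear to be much better behaved. On a tree, two players always have an equilibrium, although three need not \cite{small}. On a path an equilibrium exists for every number of players, except for three players on at least six nodes \cite{bulteau}.

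Etesami and Ba\c{s}ar \cite{etesami} proved that deciding the existence of an equilibrium is NP-hard on general networks, building on a reduction of D\"urr and Thang for Voronoi games \cite{durr}. The strongest later results that we know of are due to Ito et al.\ \cite{ito}. They proved W[1]-hardness in the number of players on general unweighted graphs. They also proved NP-completeness on series-parallel graphs with nonnegative node weights, and on forests with node weights of both signs. These last two reductions start from the Partition problem and need weights written in binary, so they do not give hardness for unweighted networks. On the positive side, they gave polynomial-time algorithms for unweighted forests of paths and for chain, cochain and threshold graphs.

In this paper we show that hardness requires neither cycles nor weights. The problem is NP-complete on unweighted trees of maximum degree three, and on unweighted trees of pathwidth two. On each of these classes it is also W[2]-hard in the number of players, which improves on W[1]-hardness even for general graphs. Under the Exponential Time Hypothesis, the exponent of the running time must grow linearly with the number of players. For general graphs this last bound already follows from the reduction in \cite{ito}; here it is obtained for trees. We also solve the problem in polynomial time on caterpillars, which include all trees of smaller maximum degree or smaller pathwidth.

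Our reduction makes the diffusion game on a tree simulate a zero-sum game whose saddle points encode set covers. Two of its auxiliary devices have precedents. Extra nodes are attached to steer players to prescribed positions in \cite{etesami}, \cite{durr} and \cite{ito}, and pairs of adjacent players hold each other in place in \cite{bulteau} and \cite{ito}.

Section~\ref{sec:model} describes the game and records elementary facts about diffusion on trees. Section~\ref{sec:cat} treats caterpillars. Section~\ref{sec:hard} contains the reduction and the main theorem. In Section~\ref{sec:players} we derive the lower bounds in terms of the number of players, and Section~\ref{sec:conclusion} concludes.

\textbf{Notations and Conventions}: We write $[n]=\{1,\ldots,n\}$. Networks are finite, undirected and unweighted, and $d(u,v)$ is the distance between nodes $u$ and $v$. The number of nodes is $N$ and the number of players is $K$. An equilibrium always means a pure-strategy Nash equilibrium. The \emph{pathwidth} of a graph is the least $p$ for which there is a sequence of node sets, each of size at most $p+1$, such that every node and every edge lies in one of the sets, and the sets containing any given node are consecutive.

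\section{Competitive Diffusion Game}\label{sec:model}

This section recalls the model of \cite{alon} and collects the properties of the diffusion process that we use.

\subsection{Game Model}

At time $0$, each player $i$ chooses one node $s_i$, called its \emph{seed}. A node chosen by player $i$ alone adopts type $i$. A node chosen by several players becomes gray, and all remaining nodes are white. The process then runs in discrete time:
\begin{itemize}
\item A white node that sees exactly one type among its neighbors at time $t$ adopts this type at time $t+1$.
\item A white node that sees two or more types among its neighbors at time $t$ becomes gray at time $t+1$.
\end{itemize}
Gray is not a type, and a node that is not white never changes again. Player $i$ \emph{owns} the nodes that adopt type $i$, and its utility $U_i(s)$ is their number. The profile $s$ is an equilibrium if no player can increase its utility by changing only its own seed.

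\begin{remark}\label{rem:np}
If $K\ge N$, any profile in which every node is a seed is an equilibrium. If $K<N$, a profile can be tested in polynomial time by simulating all deviations. Hence the existence problem is in NP, and exhaustive search solves it in time $N^{K+O(1)}$. In particular, NP-hardness refers to the problem in which $K$ is part of the input.
\end{remark}

\subsection{Diffusion on Trees}

Part (b) of the next lemma appears for two players in \cite[Lemma~1]{etesami} and in general in \cite[Observation~1]{bulteau}. We include the short proof.

\begin{lemma}\label{lem:basic}
The following hold for every profile on a tree.
\begin{itemize}
\item[(a)] The set of nodes owned by player $i$ is empty, or is a subtree that contains $s_i$ and no seed of another player. Each node $u$ in it adopts at time $d(s_i,u)$.
\item[(b)] If $d(s_i,u)<d(s_l,u)$ for all $l\ne i$, then $i$ owns $u$.
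\item[(c)] Adjacent nodes owned by different players adopt at the same time.
\end{itemize}
\end{lemma}

\begin{proof}
Once a node adopts a type, none of its neighbors is white one step later, and those that change at that step take the same type or become gray. This proves (c). It also shows that a node adopting type $i$ at time $t\ge1$ has a neighbor that adopted type $i$ at time exactly $t-1$. Following such neighbors gives a path of length $t$ to $s_i$. Since paths in a tree are unique, (a) follows.

For (b) we use induction on $t=d(s_i,u)$, the case $t=0$ being clear. The predecessor of $u$ on the path from $s_i$ also satisfies the hypothesis, so it adopts type $i$ at time $t-1$. At that time $u$ is white, because no seed is within distance $t-1$ of it. A neighbor of type $l\neq i$ at that time would imply $d(s_l,u)\le t$. Hence $u$ adopts type $i$.
\end{proof}

\section{Diffusion Game over Caterpillars}\label{sec:cat}

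We begin with a class of trees on which players interact only locally. It marks the limit of the hardness results in the next section.

\begin{definition}
A \emph{caterpillar} is a tree whose non-leaf nodes, if any, form a path, called the \emph{spine}.
\end{definition}

Paths are caterpillars, and it is well known that the caterpillars are exactly the trees of pathwidth at most one. The following result is close in spirit to the pseudo-polynomial algorithm for weighted paths in \cite{ito}. The difference is that players may also choose leaves.

\begin{proposition}\label{prop:cat}
Given a caterpillar and a number $K$ of players, the existence of an equilibrium can be decided in polynomial time.
\end{proposition}

\begin{proof}
We may assume $N\ge3$ and $K<N$. Then the seeds of an equilibrium are distinct, and only deviations to unoccupied nodes matter.

Call a spine node together with its leaves a \emph{cluster}, and call a cluster containing a seed a \emph{site}. Up to symmetry, a site is described by its spine node, by whether that node is a seed, and by the number of seeds on its leaves. A profile is thus a list $\Sigma_1,\ldots,\Sigma_r$ of sites from left to right.

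By time $1$, the spine node of a site is either gray or owned by a player seeded in that site. Its state depends only on that site and the two neighboring sites. In particular, no type enters a site from outside. Therefore the utility of a player in $\Sigma_p$ can be computed by running the process with the seeds of $\Sigma_{p-2},\ldots,\Sigma_{p+2}$ only. Here and below, sites with indices outside $[r]$ are omitted.

For $q\in[r]$, let \emph{cell} $q$ consist of $\Sigma_q$ and the clusters to its right that precede the next site. Let cell $0$ consist of the clusters to the left of $\Sigma_1$. Let $E_q$ be the largest utility that an additional player could obtain at an unoccupied node of cell $q$, with $E_q=0$ if there is no such node. Let $M_q$ be the least utility of a player in $\Sigma_q$, with $M_0=N$. Both numbers are determined by $\Sigma_{q-2},\ldots,\Sigma_{q+2}$.

If $|p-q|\ge3$, the best deviation of a player in $\Sigma_p$ to cell $q$ yields exactly $E_q$. Let $C_q$ be the condition that no player in a site $\Sigma_p$ with $|p-q|\le2$ gains by moving to cell $q$. A deviation removes at most one site, so $C_q$ is determined by $\Sigma_{q-4},\ldots,\Sigma_{q+4}$. The profile is an equilibrium if and only if all $C_q$ hold and $E_q\le M_p$ whenever $|p-q|\ge3$.

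We now build the list from left to right. The state at step $q$ records
\begin{itemize}
\item the sites $\Sigma_{q-4},\ldots,\Sigma_{q+4}$, with blanks for missing ones, and the number of seeds in $\Sigma_1,\ldots,\Sigma_{q+4}$;
\item the numbers $E_{q-1}$, $E_q$, $M_{q-1}$, $M_q$, $\max_{p\le q-2}E_p$ and $\min_{p\le q-2}M_p$, where they are defined.
\end{itemize}
The initial states are those with $q=0$ that satisfy $C_0$. A transition appends a site further to the right, or a blank, after which only blanks may follow. It checks $C_{q+1}$, compares $E_{q+1}$ with the stored minimum and $M_{q+1}$ with the stored maximum, and updates the state. A state is accepting if no site follows $\Sigma_q$ and the number of seeds is $K$. There are $N^{O(1)}$ states, and an equilibrium exists exactly when an accepting state is reachable.
\end{proof}

\section{NP-Hardness of Deciding the Existence of Nash Equilibrium over Trees}\label{sec:hard}

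In this section we reduce from Set Cover, which is NP-complete \cite{karp}. We are given sets $S_1,\ldots,S_n$ whose union is $[m]$, with $m\ge1$, and an integer $k\in[n]$. The question is whether there is a \emph{cover}, by which we mean $k$ of the sets, repetitions allowed, whose union is $[m]$.

The proof has four stages. We first encode the instance as a zero-sum game in which $k$ players choose sets and an opponent looks for an uncovered element (Lemma~\ref{lem:saddle}). We then construct a tree with one long leg for each of these $k+1$ players. Next we show that in any equilibrium each leg carries two players at fixed positions and one within a prescribed range (Lemma~\ref{lem:regular}). Finally, we relate the utilities in such profiles to the zero-sum game (Lemma~\ref{lem:utility}).

\subsection{A Zero-Sum Game}

Let $R=4mn$, so that $k\le R/4$. For $i\in[n]$ and $0\le e\le m$, put
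\[
\alpha_i=R-i,\qquad \beta_e=R-en .
\]
These numbers lie in $[R]$, and the difference $\alpha_i-\beta_e=en-i$ determines the pair $(i,e)$. Define functions $\psi,\pi,\pi_0:\mathbb{Z}\to\{0,1\}$ as follows:
\begin{itemize}
\item $\psi(z)=1$ if and only if $z=\alpha_i-\beta_e$ for some $i\in[n]$ and $e\in S_i$;
\item $\pi(a)=0$ if and only if $a\in\{\alpha_1,\ldots,\alpha_n\}$;
\item $\pi_0(b)=0$ if and only if $b\in\{\beta_1,\ldots,\beta_m\}$.
\end{itemize}
For $a,b\in[R]$ and $\ba=(a_1,\ldots,a_k)\in[R]^k$, let
\begin{align*}
\theta(a,b)&=\psi(a-b)-\pi(a),\\
\Phi(\ba,b)&=\pi_0(b)+\sum_{j=1}^k\theta(a_j,b).
\end{align*}

\begin{lemma}\label{lem:saddle}
(a) If $S_{i_1},\ldots,S_{i_k}$ is a cover and $a_j^*=\alpha_{i_j}$, then for all $a,b\in[R]$ and $j\in[k]$,
\begin{align*}
\theta(a,\beta_0)&\le0=\theta(a_j^*,\beta_0),\\
\Phi(\ba^*,b)&\ge1=\Phi(\ba^*,\beta_0).
\end{align*}
(b) If there is no cover, then for every $(\ba,b)\in[R]^k\times[R]$ there is $(\ba',b')\in[R]^k\times[R]$ with $\Phi(\ba',b)\ge1$ and $\Phi(\ba,b')\le0$.
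\end{lemma}

\begin{proof}
For every $b$ we have $\theta(\alpha_i,b)\ge0$, and $\theta(a,b)\le0$ if $a$ is none of the $\alpha_i$. Since $\alpha_i-\beta_e$ determines $(i,e)$, the value $\theta(\alpha_i,\beta_e)$ is $1$ if $e\in S_i$ and $0$ otherwise. In particular, it is $0$ for $e=0$.

For (a), this gives the first line and $\Phi(\ba^*,\beta_0)=1$. All terms of $\Phi(\ba^*,b)$ are nonnegative. If $b=\beta_e$ with $e\in[m]$, then a set covering $e$ contributes $1$. Otherwise $\pi_0(b)=1$.

For (b), let all coordinates of $\ba'$ equal $\alpha_i$. Here $i$ is chosen with $e\in S_i$ if $b=\beta_e$ for some $e\in[m]$, and is arbitrary otherwise. Then $\Phi(\ba',b)\ge1$. The sets $S_i$ with $\alpha_i\in\{a_1,\ldots,a_k\}$ miss some element $e'\in[m]$. For $b'=\beta_{e'}$, no term of $\Phi(\ba,b')$ is positive.
\end{proof}

\subsection{Construction of the Trees}

Put $L=7R$, $\ell_0=5R$, and $\ell_j=9R+1-j$ for $j\in[k]$. We start with a tree called the \emph{skeleton}. It consists of a path $c_0,c_1,\ldots,c_k$, called the \emph{hub}, and of $k+1$ disjoint paths, called \emph{legs}. For $0\le j\le k$, leg $j$ is
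\[
v_{j,-1},\ v_{j,0},\ v_{j,1},\ \ldots,\ v_{j,\ell_j}=c_j .
\]
We call $g_j=v_{j,0}$ and $g_j'=v_{j,-1}$ the \emph{guard nodes} of leg $j$, and $v_{j,R}$ and $v_{j,2R}$ its \emph{marked nodes}. For $j\in[k]$ we have
\begin{equation}\label{eq:lengths}
d(g_0,g_j)=2L+1,\qquad \ell_j>\tfrac{17}{2}R .
\end{equation}

Next we assign two numbers $\omega(v)$ and $\mu(v)$ to each skeleton node $v$. For $0\le z<R$, let $\varphi_0(z)=\pi_0(z+1)$ and $\varphi(z)=\pi(z+1)$. For $z\ge R$, let $\varphi_0(z)=0$ and $\varphi(z)=\psi(z-L)$. Set
\begin{align*}
\omega(v_{0,z})&=2k+\varphi_0(z)-\varphi_0(z-1), &&1\le z<\ell_0,\\
\omega(v_{j,z})&=2+\varphi(z)-\varphi(z-1), &&1\le z<\ell_j,
\end{align*}
for $j\in[k]$, and set $\omega=1$ on the hub and on the guard nodes. All these values are positive integers. Let $h$ be the sum of $\omega$ over the skeleton. Let $\mu$ be $2$ on guard nodes, $1$ on marked nodes, and $0$ elsewhere.

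Finally, we attach new nodes to each skeleton node $v$, so that together with $v$ they form a \emph{cluster} $B(v)$ of size
\[
|B(v)|=\omega(v)+h\mu(v).
\]
In the tree $T_{\rm path}$, the new nodes of $B(v)$ form a path with one end joined to $v$. In the tree $T_{\rm star}$, they are leaves adjacent to $v$. The number of players is
\[
K=3(k+1).
\]
Note that $\sum_v\mu(v)=2K$. The cluster of a guard node has $2h+1$ nodes, and every other cluster has at most $2h$. Since $h=O(kR)$, both trees have
\begin{equation}\label{eq:size}
N=(2K+1)h=O(k^2mn)
\end{equation}
nodes. They can be written down in time $N(\log N)^{O(1)}$.

From now on $T$ denotes either tree. We use only that $B(v)$ is a subtree joined to the rest of $T$ through $v$. In particular, if a seed is strictly closest to $v$ and no other seed lies in $B(v)$, then it is strictly closest to every node of $B(v)$.

\subsection{Structure of the Equilibria}

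\begin{lemma}\label{lem:large}
Suppose that a player has utility at least $2h+1$ in some profile on $T$. Then it owns $v$ whenever it owns a node of $B(v)$, and the sum of $\mu$ over the skeleton nodes it owns is at least $2$.
\end{lemma}

\begin{proof}
A subtree that meets $B(v)$ and avoids $v$ lies in $B(v)\setminus\{v\}$, which has at most $2h$ nodes. With Lemma~\ref{lem:basic}(a), this proves the first claim. The utility is therefore at most $h+h\sum\mu(v)$, where the sum is over the owned skeleton nodes. This proves the second claim.
\end{proof}

\begin{definition}\label{def:regular}
A node $u$ is \emph{admissible for leg $j$} if $u\in B(v_{j,x})$ for some $x\ge1$ and $r=d(g_j,u)$ satisfies
\[
r\le2\min\{x,R\}-1 .
\]
Its \emph{index} is $a=\lfloor r/2\rfloor+1$. It is \emph{aligned} if $u=v_{j,2a-1}$.

A profile is \emph{regular} if, for every $0\le j\le k$, one player is seeded at $g_j$, one at $g_j'$, and one at a node admissible for leg $j$. The first two are called \emph{guards}, and the third is called \emph{mover $j$}.
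\end{definition}

With this notation, every admissible node satisfies
\begin{equation}\label{eq:index}
a\in[R],\qquad a\le x\le r\le2a-1 .
\end{equation}
Conversely, for every $a\in[R]$, the node $v_{j,2a-1}$ is admissible and aligned, and has index $a$.

\begin{lemma}\label{lem:range}
Suppose that exactly one player is seeded at $g_j$, that another player $P$ owns $v_{j,R}$, and that no third player has its seed in a cluster $B(v_{j,z})$ with $1\le z\le2R$. Then the seed $s_P$ is admissible for leg $j$.
\end{lemma}

\begin{proof}
Let $y\in[R]$ be least such that $P$ owns $v_{j,y}$, and let $t=d(s_P,v_{j,y})$. Since $P$ does not own $v_{j,y-1}$, the path from $s_P$ to $v_{j,y}$ avoids that node. Hence $d(s_P,v_{j,y-1})=t+1$.

Suppose that $t\ge y$. The seed of a third player lies either in $B(g_j)\cup B(g_j')$ or beyond $v_{j,2R}$. Thus $g_j$ is the unique seed closest to $v_{j,y-1}$, and this node adopts the corresponding type at time $y-1$. Lemma~\ref{lem:basic}(c) now gives $t=y-1$, a contradiction.

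So $t\le y-1$. It follows that $s_P\in B(v_{j,x})$ with $y\le x<2R$, and
\[
d(g_j,s_P)=y+t\le2y-1\le2\min\{x,R\}-1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:regular}
Every equilibrium of the $K$-player game on $T$ is regular.
\end{lemma}

\begin{proof}
Consider the $K$ disjoint sets
\[
B(g_j),\quad B(g_j'),\quad Z_j=\bigcup_{1\le z<\ell_j}B(v_{j,z}),
\]
where $0\le j\le k$. Fix an equilibrium and a player. The other $K-1$ seeds miss one of these sets.
\begin{itemize}
\item If they miss the cluster of a guard node, the player can choose that node and own the whole cluster.
\item If they miss $Z_j$, they are all at distance at least $2R$ from $v_{j,2R}$. The player can then choose $v_{j,R}$ and own the clusters of both marked nodes of leg $j$.
\end{itemize}
Hence every player has utility at least $2h+1$. By Lemma~\ref{lem:large} and $\sum_v\mu(v)=2K$, the sum of $\mu$ over the nodes of each player is exactly $2$, and all guard nodes and marked nodes are owned. So each player owns either one guard node and no marked node, or two marked nodes and no guard node. Moreover, a player seeded in $B(v)$ owns $v$.

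Let $A$ be the owner of $g_j'$. Since $A$ does not own $g_j$, all its nodes lie in $B(g_j')$, and its utility is $2h+1$. No other seed lies in $B(g_j')$. If $g_j$ were not a seed, $A$ could move there and own $B(g_j')\cup\{g_j\}$, which is an improvement. Hence $g_j$ is a seed. It is the seed of exactly one player, because all utilities are positive. By Lemma~\ref{lem:basic}(c), $g_j'$ also adopts at time $0$, so it is the seed of $A$.

Each of the remaining $k+1$ players owns two marked nodes. Every path from $v_{j,R}$ to another marked node contains $v_{j,2R}$. Therefore the two marked nodes of leg $j$ have the same owner $P$. Another player seeded in $B(v_{j,z})$ with $1\le z\le2R$ would have to own the marked nodes of a different leg. This is impossible, because its subtree would contain $v_{j,2R}$. So Lemma~\ref{lem:range} applies, and the seed of $P$ is admissible for leg $j$.
\end{proof}

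\subsection{Utilities in Regular Profiles}

In a regular profile, we write $s_j$, $U_j$ and $a_j$ for the seed, the utility and the index of mover $j$. We put $b=a_0$ and $\ba=(a_1,\ldots,a_k)$. For $j\in[k]$ let
\[
z_j=L+a_j-b,
\]
so that $6R<z_j<8R<\ell_j$. Define disjoint sets of skeleton nodes by
\begin{align*}
I_j&=\{v_{j,z}:a_j\le z\le z_j\},\qquad j\in[k],\\
I_0&=\{v_{0,z}:b\le z\le\ell_0\}\cup\bigcup_{j=1}^k\{v_{j,z}:z_j<z\le\ell_j\}.
\end{align*}
For $0\le j\le k$, let $W_j(\ba,b)=\sum_{v\in I_j}|B(v)|$.

Each $I_j$ contains exactly two marked nodes and no guard node. The sums of $\omega$ along a leg telescope. For $j\in[k]$ this gives
\begin{align}
W_j(\ba,b)&=2h+2(L-b+1)+\varphi(z_j)-\varphi(a_j-1)\nonumber\\
&=2h+2(L-b+1)+\theta(a_j,b).\label{eq:Wj}
\end{align}
The set $I_0$ is obtained from the skeleton by removing the guard nodes, the nodes $v_{0,1},\ldots,v_{0,b-1}$, and the nodes $v_{j,1},\ldots,v_{j,z_j}$ for $j\in[k]$. Hence, for a constant $C$ independent of $(\ba,b)$,
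\begin{align}
W_0(\ba,b)&=C-2kb-\pi_0(b)\nonumber\\
&\qquad-\sum_{j=1}^k\big(2(a_j-b)+\psi(a_j-b)\big)\nonumber\\
&=C-\sum_{j=1}^k\big(2a_j+\pi(a_j)\big)-\Phi(\ba,b).\label{eq:W0}
\end{align}

Because of gray nodes and of seeds outside the skeleton, $U_j$ need not equal $W_j$. The following two inequalities will be enough.

\begin{lemma}\label{lem:utility}
Every regular profile satisfies:
\begin{itemize}
\item[(a)] $\sum_{j=0}^kU_j\le\sum_{j=0}^kW_j(\ba,b)$;
\item[(b)] $U_j\ge W_j(\ba,b)$ for each mover $j$ whose seed is aligned.
\end{itemize}
\end{lemma}

\begin{proof}
(a) No mover owns a guard node. We claim that no mover owns a node $v_{j,z}$ with $1\le z<a_j$ either.

Let $r=d(g_j,s_j)$ and $0\le z<a_j$, so that $z\le r/2$. By \eqref{eq:index}, mover $j$ is at distance $r-z\ge z$ from $v_{j,z}$. The seeds of the other legs are at distance more than $4R$ from it. If $z<r/2$, the guard at $g_j$ is therefore strictly closest, and $v_{j,z}$ adopts its type at time $z$. If $z=r/2$, the neighbor $v_{j,z-1}$ adopts the type of that guard at time $z-1$. No mover is at distance $z-1$ from $v_{j,z}$, so by Lemma~\ref{lem:basic}(a) and (c) no mover owns it. This proves the claim.

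Thus the movers own no skeleton node outside $I_0\cup\cdots\cup I_k$. By \eqref{eq:index}, the seed of mover $j$ lies in the cluster of a node of $I_j$. So the movers own nothing in the clusters of the remaining skeleton nodes, and (a) follows.

(b) The clusters of the nodes of $I_j$ contain no seed other than $s_j$. It therefore suffices to show that $s_j=v_{j,2a_j-1}$ is the unique seed closest to each $u\in I_j$.

The seed $s_j$ is closer to $u$ than the guards of leg $j$, because $|z-2a_j+1|<z$ for $z=d(g_j,u)\ge a_j$. For every $l$, the three seeds of leg $l$ are within distance $2a_l-1$ of $g_l$. Their distance from $u$ is thus at least
\begin{equation}\label{eq:triangle}
d(g_l,u)-2a_l+1 .
\end{equation}
We consider two cases.

\emph{Case 1: $j\in[k]$.} Let $u=v_{j,z}$ with $a_j\le z\le z_j$. For $l=0$, the bound \eqref{eq:triangle} equals $D=2L+2-2b-z$. For $l\notin\{0,j\}$, by \eqref{eq:lengths} it is at least
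\[
\ell_l+\ell_j-z-2R>15R-z>D .
\]
Now $D-(z-2a_j+1)=2(z_j-z)+1>0$, and $D>4R>2a_j-1-z$. Hence $D>|z-2a_j+1|=d(s_j,u)$.

\emph{Case 2: $j=0$.} If $u$ lies on leg $0$ or on the hub, then $d(s_0,u)\le5R+k<6R$. For $l\in[k]$, the bound \eqref{eq:triangle} is then at least $\ell_l-2R>6R$, as required.

Otherwise $u=v_{l,z}$ with $l\in[k]$ and $z>z_l$. The paths to $u$ from $s_0$ and from all other seeds outside leg $l$ pass through $c_l$, and we have just seen that $s_0$ is strictly closest to $c_l$. For the seeds of leg $l$, the bound \eqref{eq:triangle} equals $z-2a_l+1$. This exceeds $d(s_0,u)=2L+2-2b-z$ by $2(z-z_l)-1>0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Given an unweighted tree and a number $K$ of players, deciding whether the competitive diffusion game has a pure-strategy Nash equilibrium is NP-complete. This holds on each of the following classes:
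\begin{itemize}
\item[(i)] trees of maximum degree at most three and pathwidth at most three;
\item[(ii)] trees of pathwidth at most two.
\end{itemize}
\end{theorem}

\begin{proof}
Membership in NP was noted in Remark~\ref{rem:np}. We show that $T_{\rm path}$ lies in class (i), that $T_{\rm star}$ lies in class (ii), and that on either tree the game with $K=3(k+1)$ players has an equilibrium if and only if there is a cover.

\emph{The two classes.} Hub nodes have at most three neighbors in the skeleton and receive no new nodes. Every other skeleton node has at most two neighbors in the skeleton. Hence $T_{\rm path}$ has maximum degree at most three.

If deleting a path from a tree leaves components of pathwidth at most $p$, then the tree has pathwidth at most $p+1$. Indeed, for each node $c$ of the path in order, list the sequences of the components adjacent to $c$, with $c$ added to every set, and then the set consisting of $c$ and its successor. Deleting first the hub and then the rest of the legs leaves paths in $T_{\rm path}$ and isolated nodes in $T_{\rm star}$. Their pathwidths are therefore at most three and two, respectively.

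\emph{Without a cover there is no equilibrium.} We add up the gains from unilateral deviations, as in the classical function of Nikaid\^o and Isoda \cite{nikaido}. Suppose that there is no cover and that $s$ is an equilibrium. By Lemma~\ref{lem:regular}, $s$ is regular. Let $(\ba,b)$ be its indices, and take $(\ba',b')$ from Lemma~\ref{lem:saddle}(b).

Mover $0$ may choose $v_{0,2b'-1}$, and mover $j\in[k]$ may choose $v_{j,2a_j'-1}$. Each of these choices, made alone, gives a regular profile in which that mover is aligned. Since none of them is an improvement, Lemma~\ref{lem:utility}(b), \eqref{eq:Wj} and \eqref{eq:W0} give
\begin{align*}
U_0(s)&\ge W_0(\ba,b)+\Phi(\ba,b)-\Phi(\ba,b'),\\
U_j(s)&\ge W_j(\ba,b)+\theta(a_j',b)-\theta(a_j,b),\quad j\in[k].
\end{align*}
Adding these inequalities, we obtain
\[
\sum_{j=0}^k\big(U_j(s)-W_j(\ba,b)\big)\ge\Phi(\ba',b)-\Phi(\ba,b')\ge1 .
\]
This contradicts Lemma~\ref{lem:utility}(a).

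\emph{A cover gives an equilibrium.} Take $\ba^*$ from Lemma~\ref{lem:saddle}(a), and put $a_0^*=\beta_0=R$. Let $s^*$ be the regular profile in which mover $j$ is seeded at $v_{j,2a_j^*-1}$ for $0\le j\le k$. Since $3R/4\le a_j^*\le R$ and $R\ge4$, each mover lies strictly between the two marked nodes of its leg. Each guard owns the cluster of its seed, and Lemma~\ref{lem:utility}(b) applies to every mover. So all utilities in $s^*$ are at least $2h+1$.

Suppose that a player $P$ gains by moving to a node $v$, and let $s$ be the resulting profile. In $s$, player $P$ owns no guard node. Indeed, every guard node is the seed of another player, except for the node that $P$ has left if $P$ was a guard. That node does not adopt at time $0$, while the other guard node of its leg does. So $P$ cannot own it, by Lemma~\ref{lem:basic}(c). Lemma~\ref{lem:large} now shows that $P$ owns at least two marked nodes.

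Call a leg \emph{foreign} if its mover in $s^*$ is not $P$. Suppose that $P$ owns a marked node $u$ of a foreign leg $l$. Mover $l$ is at distance less than $R$ from $u$, and all other players except possibly $P$ are at distance at least $R$. By Lemma~\ref{lem:basic}(b) we get $d(v,u)<R$, so $v\in B(v_{l,z})$ with $1\le z<3R$. This has three consequences.
\begin{itemize}
\item $P$ owns no marked node of another foreign leg, since $v$ would have to lie in a cluster of that leg as well.
\item $P$ does not own the other marked node of leg $l$, since the seed of mover $l$ separates it from $u$.
\item If $P$ is mover $j$, it owns no marked node of leg $j$. These nodes are within distance $2R$ of $g_j$, while all seeds other than $g_j$ and $g_j'$ are at distance at least $\ell_j-2R\ge3R$ from them.
\end{itemize}
So $u$ is the only marked node of $P$, a contradiction.

It follows that $P$ is a mover, say mover $j$, and that it owns both marked nodes of leg $j$. By Lemma~\ref{lem:range}, $s$ is regular. Its indices $(\ba,b)$ agree with $(\ba^*,\beta_0)$ except possibly for the index of mover $j$. All other movers are aligned in $s$. Subtracting their inequalities in Lemma~\ref{lem:utility}(b) from Lemma~\ref{lem:utility}(a) gives $U_j(s)\le W_j(\ba,b)$. By Lemma~\ref{lem:saddle}(a), together with \eqref{eq:Wj} if $j\ge1$ and \eqref{eq:W0} if $j=0$, we conclude that
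\[
U_j(s)\le W_j(\ba,b)\le W_j(\ba^*,\beta_0)\le U_j(s^*).
\]
Thus $P$ does not gain, and $s^*$ is an equilibrium.
\end{proof}

\begin{remark}
A tree of maximum degree at most two, or of pathwidth at most one, is a caterpillar. By Proposition~\ref{prop:cat}, the degree bound in (i) and the pathwidth bound in (ii) are therefore best possible unless P$=$NP.
\end{remark}

\section{Lower Bounds in Terms of the Number of Players}\label{sec:players}

The reduction uses only $3k+3$ players, however large the set system is. In this section we use this fact to compare the problem with the $N^{K+O(1)}$ time of exhaustive search.

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. The Strong Exponential Time Hypothesis (SETH) states that for every $\delta<1$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{\delta\nu})$ \cite{ip}.

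We use two known results on deciding whether an $n$-node graph has a dominating set of size $k$. This problem is W[2]-complete with parameter $k$ \cite{df}. Under ETH, it cannot be solved in time $f(k)n^{o(k)}$ for any computable $f$ \cite{chen}.

\begin{theorem}\label{thm:players}
On each of the two classes of trees in Theorem~\ref{thm:main}, the problem of deciding the existence of an equilibrium has the following properties.
\begin{itemize}
\item[(a)] It is W[2]-hard when parameterized by $K$.
\item[(b)] Under ETH, it cannot be solved in time $f(K)N^{o(K)}$ for any computable $f$.
\item[(c)] Under SETH, for every fixed $K\ge9$ divisible by $3$ and every $\varepsilon>0$, it cannot be solved in time $O(N^{K/3-1-\varepsilon})$.
\end{itemize}
\end{theorem}

\begin{proof}
Dominating Set is the case of Set Cover in which the sets are the closed neighborhoods of a graph, so that $m=n$. By the proof of Theorem~\ref{thm:main} and by \eqref{eq:size}, it reduces in polynomial time to our problem with $K=3k+3$ and $N=O(k^2n^2)$. This proves (a) and (b).

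For (c) we use the encoding of satisfiability due to P\u{a}tra\c{s}cu and Williams \cite{pw}. Let $k=K/3-1\ge2$, and assume without loss of generality that $\varepsilon<1$. Consider a $q$-CNF formula on $\nu$ variables with no empty or repeated clause, so that it has $O(\nu^q)$ clauses. Split the variables into $k$ groups of size at most $\lceil\nu/k\rceil$.

The elements to be covered are the clauses and the $k$ groups. For each assignment to a group, form the set consisting of that group and the clauses that the assignment satisfies. A cover must use exactly one set for each group, so a cover exists if and only if the formula is satisfiable.

By \eqref{eq:size}, the resulting tree has size at most $2^{\nu/k}\nu^{O(1)}$, and it can be built within the same time bound. An algorithm running in time $O(N^{k-\varepsilon})$ would therefore solve $q$-SAT in time $2^{(1-\varepsilon/k)\nu}\nu^{O(1)}$ for every fixed $q$. This contradicts SETH.
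\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that deciding the existence of a pure-strategy Nash equilibrium in the single-seed competitive diffusion game is NP-complete on unweighted trees, when the number of players is part of the input. Hardness holds for maximum degree three and, separately, for pathwidth two, while caterpillars admit a polynomial-time algorithm. On both hard classes the problem is W[2]-hard in the number of players, and under ETH the exponent of exhaustive search is optimal up to a constant factor.

Our constructions leave open the complexity on trees that have maximum degree three and pathwidth two at the same time. It would also be interesting to close the gap between the exponent $K/3-1$ in Theorem~\ref{thm:players}(c) and the exponent $K+O(1)$ of exhaustive search.

\begin{thebibliography}{99}

\bibitem{kempe} D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{Proc. KDD}, 2003.

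\bibitem{alon} N.~Alon, M.~Feldman, A.~D. Procaccia, and M.~Tennenholtz, ``A note on competitive diffusion through social networks,'' \emph{Information Processing Letters}, vol.~110, 2010.

\bibitem{takehara} R.~Takehara, M.~Hachimori, and M.~Shigeno, ``A comment on pure-strategy Nash equilibria in competitive diffusion games,'' \emph{Information Processing Letters}, vol.~112, 2012.

\bibitem{small} L.~Small and O.~Mason, ``Nash equilibria for competitive information diffusion on trees,'' \emph{Information Processing Letters}, vol.~113, 2013.

\bibitem{bulteau} L.~Bulteau, V.~Froese, and N.~Talmon, ``Multi-player diffusion games on graph classes,'' \emph{Internet Mathematics}, vol.~12, no.~6, pp.~363--380, 2016; arXiv:1412.2544.

\bibitem{etesami} S.~R. Etesami and T.~Ba\c{s}ar, ``Complexity of equilibrium in diffusion games on social networks,'' arXiv:1403.3881, 2014.

\bibitem{durr} C.~D\"urr and N.~K. Thang, ``Nash equilibria in Voronoi games on graphs,'' in \emph{Proc. ESA}, 2007; arXiv:cs/0702054.

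\bibitem{ito} T.~Ito, Y.~Otachi, T.~Saitoh, H.~Satoh, A.~Suzuki, K.~Uchizawa, R.~Uehara, K.~Yamanaka, and X.~Zhou, ``Computational complexity of competitive diffusion on (un)weighted graphs,'' arXiv:1412.3334, 2014.

\bibitem{karp} R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}, Plenum, 1972.

\bibitem{nikaido} H.~Nikaid\^o and K.~Isoda, ``Note on noncooperative convex games,'' \emph{Pacific Journal of Mathematics}, vol.~5, 1955.

\bibitem{ip} R.~Impagliazzo and R.~Paturi, ``On the complexity of $k$-SAT,'' \emph{Journal of Computer and System Sciences}, vol.~62, 2001.

\bibitem{df} R.~G. Downey and M.~R. Fellows, ``Fixed-parameter tractability and completeness I: Basic results,'' \emph{SIAM Journal on Computing}, vol.~24, 1995.

\bibitem{chen} J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia, ``Strong computational lower bounds via parameterized complexity,'' \emph{Journal of Computer and System Sciences}, vol.~72, 2006.

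\bibitem{pw} M.~P\u{a}tra\c{s}cu and R.~Williams, ``On the possibility of faster SAT algorithms,'' in \emph{Proc. SODA}, 2010.

\end{thebibliography}

\end{document}
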